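# Sharp Bounds on Consecutive Deadline Misses of Probabilistic DAG Tasks from Expected Volume and Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job that may run past its deadline delays its successors and can start a series of deadline misses. We ask how much tardiness can be permitted before such series become more likely in the worst case. We consider constrained-deadline probabilistic conditional DAG tasks in parallel reservations when only the expected volume and length are known. Let $u<1$ be the ratio of a job's expected demand to its guaranteed service. For independent and identically distributed jobs, we prove that $k$ consecutive misses have probability at most $u^k$, provided that late jobs can take at most four fifths of the next job's guaranteed service. This bound is the best possible even if late jobs are aborted immediately, and the constant $4/5$ cannot be increased. We determine the worst-case decay rate exactly for all such fractions up to one, and up to a constant factor in the exponent beyond one. For dependent jobs with bounded conditional expectations, we determine it exactly at all integer values.

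## I. Introduction

Parallel real-time applications often have an execution demand that depends on their input, so that provisioning for the worst case wastes most of the reserved capacity. Many of them tolerate occasional deadline misses. For feedback controllers, a critical quantity is the number of misses in direct succession [2].

Ueter, Günzel, and Chen [1] model such applications as probabilistic conditional DAG (directed acyclic graph) tasks. Each task is served by $m$ reservations, and a late job may continue for $\rho$ time units before it is aborted. They bound the probability of $k$ consecutive misses by a $k$-th power. Its base is computed from the joint distribution of volume and length, under the assumption that every late job uses its whole tardiness allowance. The base grows with $\rho$ and can equal one even for a lightly loaded task.

A designer who knows only average values is therefore left with the following question. *What can be guaranteed about consecutive deadline misses from the expected volume and length alone, and how much does the tardiness bound weaken this guarantee?*

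For $\rho=0$, Markov's inequality gives the sharp answer $u^k$, where the *load* $u$ is the expected demand divided by the guaranteed service. One would expect this to deteriorate as soon as $\rho>0$. For identically distributed independent jobs, it does not deteriorate at all until a threshold is passed.

**Contributions:** Let $x$ be the service that late jobs can take from the next job, relative to that job's guaranteed service. For a periodic task with deadline equal to its period $T$ on dedicated processors, $x=\rho/T$. Let $0<u<1$.

- For independent and identically distributed (i.i.d.) jobs, we give a family of bounds that hold for every distribution and every $k$ (Theorem 1).
- For i.i.d. jobs and $x\le1$, we calculate the smallest base that is valid for all $k$ and all tasks of load $u$ (Theorem 2). It equals $u$ if and only if $x\le 4/5$.
- For dependent jobs with bounded conditional expected demand, we calculate the smallest base for every integer $x$, and for $x\le 1-u$ (Theorem 3). In both models, the logarithm of the smallest base is $\ln(u)/(1+x)$ up to absolute constant factors for all $x\ge1$ (Corollary 2).
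- For i.i.d. jobs and $x\le 1$, we derive a closed-form design rule for reservations (Theorem 4).

For example, let $u=1/4$ and $x=4/5$. The base of [1] can be $1$, and Hoeffding's inequality gives about $0.62$. The exact worst-case base is $0.25$.

## II. Related Work

The bound on list scheduling in terms of volume and length is due to Graham [3]. It was transferred to parallel reservations in [4] and to probabilistic conditional DAG tasks in [1], whose model we adopt. Li et al. [5] use means and variances to bound the expected tardiness of parallel tasks. The response-time distribution of a probabilistic DAG is bounded in [6] by an analysis of its longest paths.

For sequential tasks in reservations, Palopoli et al. [7] analyze the steady-state miss probability when jobs are never aborted. The work closest to our treatment of tardiness is by Chen et al. [8], who dismiss a job a fixed time after its deadline and compute the long-run miss rate from a finite Markov chain. Both analyses start from a given distribution.

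Concentration inequalities such as Hoeffding's [9] have been applied to deadline misses in [10], and Cantelli's inequality in [11]. They bound the total demand of a set of jobs. In our setting, applying Hoeffding's inequality to $k$ demands truncated at the abort limit gives the base
$$u^{1/(1+x)}\Big(\frac{1+x-u}{x}\Big)^{x/(1+x)},$$
which exceeds $u$ for every $x>0$.

Our backlog recursion is that of a finite dam [12]. Dube et al. [13] derive busy-period distributions of finite-capacity queues for a given input, and Meilijson [14] bounds the expected gain of a random walk before a given drawdown. We use quasi-stationary distributions, as introduced for finite chains by Darroch and Seneta [15]. For dependent jobs, we use the idea of bold play and the supermartingale method of Dubins and Savage [16]. To our knowledge, the extremal problem over all inputs of a given mean has not been solved before, and the threshold $4/5$ is new.

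## III. Task and Problem Model

Reservations isolate tasks from each other, so we consider a single sporadic task with minimal inter-arrival time $T$ and relative deadline $D\le T$. Job $j\ge1$ is released at $t_j$ and has the deadline $d_j=t_j+D$. We write $y^+=\max\{y,0\}$.

### A. Probabilistic Parametric Description

The outcomes of the condition nodes select one of finitely many DAGs $G_j$ for job $j$. Its volume $vol(G_j)>0$ is the total execution time of its subjobs. Its length $len(G_j)$ is the largest total execution time along a path.

**Definition 1 (Demand).** The demand of job $j$ on $m$ servers is
$$Y_j=\frac{vol(G_j)+(m-1)\,len(G_j)}{m}.$$

Except in Section V-C, the DAGs are i.i.d., as in [1], and $Y$ denotes a generic demand. The expected volume and length determine $\mathbb E Y$. The schedule does not anticipate future branches: $G_j,G_{j+1},\dots$ are independent of whether job $j-1$ meets its deadline.

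### B. Tardiness and Deadline Misses

Job $j$ *misses* its deadline if it is unfinished at $d_j$. It is aborted if it is unfinished at $d_j+\rho$, where $\rho\ge0$ is the tardiness bound.

**Definition 2 (Consecutive Deadline Misses).** Let $\phi(k)$ be the supremum over $j$ of the probability that jobs $j,\dots,j+k-1$ all miss their deadlines, given that $j=1$ or that job $j-1$ meets its deadline.

## IV. Scheduling Problem

### A. Reservations

The task has $m$ servers, each with budget $E$ per replenishment period $P$. They serve one job at a time, in order of release. Within a job, list scheduling is used: no scheduled server idles while a ready subjob waits, and a preempted subjob may resume on any server.

Let $serv(t,t')$ be the total time for which the servers are scheduled in $[t,t']$, divided by $m$. It is zero if $t'\le t$. All service below is normalized in this way.

**Definition 3 (Load and Relative Tardiness).** Let $q>0$ and $r\ge0$ be constants such that, for every job in every schedule,
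$$serv(t_j,d_j)\ge q,\qquad serv(t_{j+1},d_j+\rho)\le r. \tag{1}$$
The *load* is $u=\mathbb EY/q$ and the *relative tardiness* is $x=r/q$.

One may take $r=(D+\rho-T)^+\le\rho$ and $q=sbf(D)/m$, where $sbf(D)$ is the least total supply of the servers in an interval of length $D$.

We call a system *aligned* if $D=T$, $t_j=(j-1)T$, all servers run in the first $E$ time units of each replenishment period, and either $E=P$ or $P$ divides both $T$ and $\rho$. Then (1) holds with equality for $q=TE/P$ and $r=\rho E/P$, so $x=\rho/T$. For aligned systems we always use these values.

### B. Backlog

Define
$$B_0=0,\qquad B_j=\min\{r,\,(B_{j-1}+Y_j-q)^+\}, \tag{2}$$
$$\pi(k)=\mathbb P(B_{j-1}+Y_j>q\ \text{ for } j=1,\dots,k). \tag{3}$$
The event in (3) is preserved if $r$ or any demand is increased.

**Lemma 1.** *We have $\phi(k)\le\pi(k)$. In an aligned system, every finitely supported distribution of positive demands is realized by a task and a list order with $\phi(k)=\pi(k)$ for all $k$. The ratio $vol/len\ge1$ of its DAGs can be prescribed.*

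*Proof.* We first recall Graham's argument. Whenever a scheduled server idles while a job is being served, all ready subjobs are running. The remaining length then falls at rate one, and at most $m-1$ servers idle. The total idle time is thus at most $(m-1)\,len(G_j)$. Hence job $j$ receives service at most $Y_j$, and it has received strictly less while it is unfinished.

Let $f_j$ be the time at which job $j$ completes or is aborted. Put $C_j=serv(t_{j+1},f_j)$ and $C_0=0$. The servers are assigned to job $j$ or its predecessors throughout $[t_j,f_j]$, so $serv(t_j,f_j)\le C_{j-1}+Y_j$. If $f_j>t_{j+1}\ge d_j$, then (1) gives $C_j\le\min\{r,C_{j-1}+Y_j-q\}$. Otherwise $C_j=0$. By induction, $C_j\le B_j$.

If job $j$ misses its deadline, then $q\le serv(t_j,d_j)<C_{j-1}+Y_j$. If it meets its deadline, then $C_j=0$ and the argument restarts. This proves $\phi(k)\le\pi(k)$.

For equality, take a DAG without edges that has one subjob of size $len$. Split the remaining volume into equal subjobs of size at most $len$, whose number is a multiple of $m$. If the first subjob is listed last, synchronous servers need service exactly $(vol-len)/m+len$. Let one condition node choose among scaled copies of this DAG. In an aligned system, $C_j=B_j$, and job $j$ misses exactly if $B_{j-1}+Y_j>q$. ∎

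**Definition 4 (Worst-Case Rate).** For $0<u<1$, let $\Lambda(u,x)$ be the supremum of $\pi(k)^{1/k}$ over all $k\ge1$ and all finitely supported distributions of positive demands with $\mathbb EY\le uq$, where $r=xq$.

By Lemma 1, $\Lambda(u,x)$ is the smallest number such that $\phi(k)\le\Lambda(u,x)^k$ for all $k$ and all systems with these parameters.

For lower bounds, it is convenient to allow zero demands and to count ties as misses. Let $\bar\pi(k)$ be defined by (3) with $\ge$ in place of $>$.

**Lemma 2.** *If a finitely supported distribution of nonnegative demands has load $u'<u$, then $\Lambda(u,x)\ge\sup_k\bar\pi(k)^{1/k}$.*

*Proof.* Add $(u-u')q$ to every demand. No backlog decreases, and each weak inequality becomes strict. ∎

## V. Reservation Analysis and Optimization

During a series of misses, $B_j/r$ is a random walk that is capped at one and stopped at zero. We bound its survival probability for every distribution, then identify the worst distributions, and finally derive the design rule.

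### A. Analysis of Reservation Systems

For $c\ge1$, let $K=1+\frac1{4c}$ and
$$\psi_c(\xi)=\begin{cases}1+\xi/K,&-1\le\xi\le0,\\ 1+c\,\xi/K,&0\le\xi\le1.\end{cases}$$
This function is positive, increasing, and convex. In particular, $\psi_1(\xi)=1+\frac45\xi$.

The next lemma is the main step. It shows that, for any distribution of the backlog, some increasing function of the backlog grows on average by a factor of at most $\psi_c(\xi)$ under a step $\xi$.

**Lemma 3.** *Let $N\ge1$ be an integer, let $\nu$ be a probability distribution on $S=\{0,\frac1N,\dots,1\}$, and let $H(z)=\nu([z,\infty))$ for real $z$. For every $c\ge1$ there are weights $\sigma_b\ge0$ such that $\Gamma(\xi)=\sum_{b\in S}\sigma_bH(b-\xi)$ satisfies*
$$\Gamma(0)=K\quad\text{and}\quad\Gamma(\xi)\le K\psi_c(\xi)$$
*for all multiples $\xi$ of $1/N$ in $[-1,1]$.*

*Proof.* All arguments of $H$ below are multiples of $1/N$. We need $\Gamma(\xi)\le K+c\xi$ for $\xi\ge0$, and $\Gamma(-v)\le K-v$ for $0<v\le1$.

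For $\alpha>0$, let $L=\max_{b\in S}(b+\alpha H(b))$. Call a maximizer $b$ a *contact point*, and call $a=\alpha H(b)=L-b$ its *height*. Since $H=1$ on $(-\infty,0]$ and $H=0$ on $(1,\infty)$, we have $\alpha H(z)\le L-z$ for all $z\le1$. For a contact point this gives
$$\alpha H(b-\xi)\le a+\xi\ \text{ if }\xi\ge b-1,\qquad H(b-\xi)=0\ \text{ otherwise.} \tag{4}$$

*Case 1: for some $\alpha$, a contact point $b$ has height $a\in[1/c,K]$.* Let $g=\max\{1,1/a\}$, so that $1\le g\le c$ and $1\le ga\le K$. Put
$$\Gamma(\xi)=(K-ga)H(-\xi)+g\alpha H(b-\xi).$$
Then $\Gamma(0)=K$. If $\xi\ge b-1$, then (4) gives $\Gamma(\xi)\le K+g\xi$, which suffices for either sign of $\xi$. Otherwise $\xi<0$ and $\Gamma(\xi)\le K-ga\le K-1\le K+\xi$.

*Case 2: there is no such $\alpha$.* Consider the set of $\alpha$ with a contact point of height at least $K$, and the set of $\alpha$ with one of height at most $1/c$. These sets cover $(0,\infty)$. They are closed in it because $S$ is finite. Both are nonempty because all heights lie in $[\alpha-1,\alpha]$. By connectedness they intersect.

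We can therefore fix $\alpha$ with contact points $b_1<b_2$ of heights $a_1\ge K$ and $a_2\le1/c$. Let $d=L-1=b_1+(a_1-1)$. Then
$$K-1\le d\le a_2\le 1/c. \tag{5}$$
Let $\zeta=b_1/L$, so that $1-\zeta=a_1/L$, and define
$$w=K-\zeta a_1-(1-\zeta)ca_2=K-\frac{a_1(b_1+ca_2)}{L},$$
$$\Gamma(\xi)=wH(-\xi)+\zeta\alpha H(b_1-\xi)+(1-\zeta)c\,\alpha H(b_2-\xi).$$
Again $\Gamma(0)=K$. The weight $w$ is nonnegative, because
$$\frac{a_1(b_1+ca_2)}L\le\frac{a_1(b_1+1)}L=1+\frac{b_1(a_1-1)}{L}\le1+\frac{d^2}4\le K.$$

Put $\omega=w/a_1$. Since $\alpha\ge a_1$, we have $wH(v)\le\omega(L-v)$ for $0\le v\le1$. Since $K\le a_1$, we also have $K/a_1=K/L+Kb_1/(a_1L)\le(K+b_1)/L$. It follows that
$$\omega\le\frac{K-ca_2}{L}\le\frac{K-cd}{1+d}.$$
We will use three estimates:
$$\omega\le\frac1L,\qquad \omega d\le K-1,\qquad \omega+\zeta\le1. \tag{6}$$
The first holds because $cd\ge K-1$ by (5). For the second, $(K-cd)d\le(K-1)(1+d)$ is equivalent to $d-cd^2\le\frac1{4c}$, which holds for all real $d$. The third follows from $w+\zeta a_1\le K\le a_1$.

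It remains to check three ranges.

1. If $\xi\ge b_2-1$, then (4) gives $\Gamma(\xi)\le K+(\zeta+(1-\zeta)c)\,\xi$. The coefficient of $\xi$ lies in $[1,c]$, which suffices for either sign.

2. If $\xi=-v$ with $1-b_2<v\le1-b_1$, the last term of $\Gamma$ vanishes. Hence $\Gamma(-v)+v\le\omega(L-v)+\zeta(a_1-v)+v$. By (6), the right side is nondecreasing in $v$. Its value at $v=1-b_1$ is
$$\omega d+\omega b_1+\zeta d+1-b_1\le K-1+\frac{b_1(1+d)}{L}+1-b_1=K.$$

3. If $\xi=-v$ with $1-b_1<v\le1$, the last two terms vanish. By (6), $\Gamma(-v)+v\le\omega(L-v)+v\le\omega d+1\le K$. ∎

We now apply the lemma to a quasi-stationary distribution of the backlog.

**Theorem 1 (Deadline-Miss Bound).** *Let the jobs be i.i.d., let $r>0$, and put $X=\min\{1,(Y-q)/r\}$. For all $c\ge1$, $\eta\ge0$, and $k\ge1$,*
$$\phi(k)\le\pi(k)\le\Big(\mathbb E\big[\psi_c(X)\,e^{\eta X};\,X>-1\big]\Big)^k,$$
*where $\mathbb E[\,\cdot\,;A]$ denotes the integral over the event $A$.*

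*Proof.* Say that $\xi_1,\dots,\xi_k$ *survives from* $z_0\in[0,1]$ if $z_{j-1}+\xi_j\ge0$ for all $j$, where $z_j=\min\{1,z_{j-1}+\xi_j\}$. Survival is preserved if $z_0$ or any step is increased.

On the event in (3), all $X_j$ exceed $-1$, and $X_1,\dots,X_k$ survives from $0$ with $z_j=B_j/r$. Moreover, $\sum_jX_j\ge z_k\ge0$. Let $\mu$ be the finite measure $e^{\eta\xi}\,\mathbb P(X\in d\xi)$ on $(-1,1]$. Then $\pi(k)$ is at most the $\mu^{\otimes k}$-measure of the sequences that survive from $0$. This remains true for the image $\mu_N$ of $\mu$ under rounding up to multiples of $1/N$.

Define a nonnegative matrix on $S$ by
$$Q(z,z')=\mu_N\{\xi:\ z+\xi\ge0,\ \min\{1,z+\xi\}=z'\}.$$
By the Perron–Frobenius theorem, there are a probability vector $\nu$ and a number $\lambda\ge0$ with $\nu Q=\lambda\nu$. The survival weight $(Q^k\mathbf 1)(z)$ is nondecreasing in $z$, so
$$\pi(k)\le(Q^k\mathbf 1)(0)\le\nu Q^k\mathbf 1=\lambda^k.$$

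Summing $\nu Q=\lambda\nu$ over the states $z'\ge b$ gives
$$\lambda H(b)=\int H(b-\xi)\,\mu_N(d\xi)\qquad(b\in S).$$
We add these equations with the weights of Lemma 3 and obtain $\lambda K=\int\Gamma\,d\mu_N\le K\int\psi_c\,d\mu_N$. Since $\psi_c$ is continuous, the claim follows as $N\to\infty$. ∎

For $q=sbf(D)/m$ and $r=\rho$, the base in [1] is $\mathbb P(X>-1)$. Theorem 1 with $c=1$ and $\eta=0$ adds the term $\frac45\mathbb E[X;X>-1]$, which is negative whenever the jobs that can prolong a series reduce the backlog on average. For the task in Table I of [1], with $m=1$, $q=13$, and $r=4$, this lowers the base from $1$ to $0.82$.

Under immediate abortion, Cantelli's inequality gives a base in terms of mean and variance. The same base remains valid for a range of tardiness bounds.

**Corollary 1.** *Let the jobs be i.i.d., with $\Delta=q-\mathbb EY>0$ and $\operatorname{Var}Y=\sigma^2$. If $r\le(\sigma^2+\Delta^2)/(2\Delta)$, and in particular if $r\le\sigma$, then*
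$$\phi(k)\le\Big(\frac{\sigma^2}{\sigma^2+\Delta^2}\Big)^k.$$

*Proof.* By monotonicity of $\pi(k)$, we may assume $r=(\sigma^2+\Delta^2)/(2\Delta)$. On $[-1,1]$, the logarithm of $(1+\xi/2)^2/(\psi_1(\xi)e^{\xi/5})$ vanishes at zero and has the derivative
$$\frac{\xi(7-4\xi)}{5(2+\xi)(5+4\xi)}.$$
Hence $\psi_1(\xi)e^{\xi/5}\le(1+\xi/2)^2$. The base in Theorem 1 is therefore at most $\mathbb E\big(1+\frac{Y-q}{2r}\big)^2=\sigma^2/(\sigma^2+\Delta^2)$. ∎

### B. Calculation of the Worst-Case Rate

Two mechanisms compete for the worst case. In the first, each job in the series barely misses its own deadline. In the second, long jobs create the maximal backlog and short jobs miss because of it. The second mechanism loses work through abortion, but it admits many orders of long and short jobs.

**Theorem 2 (Tardiness Threshold).** *Let $0<u<1$. If $0\le x\le4/5$, then $\Lambda(u,x)=u$. If $4/5<x\le1$, then $\Lambda(u,x)>u$, and*
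$$\Lambda(u,x)=\begin{cases}u/\gamma,&u<u_1,\\[2pt] \tfrac12\big(\beta+\sqrt{4\beta-3\beta^2}\big),&u_1\le u\le u_2,\\[2pt] 1-\dfrac{4(1-u)}{5x},&u>u_2,\end{cases} \tag{7}$$
*where*
$$\gamma=2\sqrt{1-x^2}-1+x,\quad \beta=\frac{u-1+x}{2x},\quad u_1=\frac{\gamma\sqrt{1-x^2}}{2-\sqrt{1-x^2}},\quad u_2=1-\frac{5x}7.$$

*Proof.* Scale so that $q=1$.

*Below the threshold.* For $x=4/5$, we have $\psi_1(X)\le Y$ whenever $X>-1$. Theorem 1 gives $\pi(k)\le u^k$, and monotonicity extends this to $x\le 4/5$. Conversely, demands that equal $1$ with probability $u'<u$ and $0$ otherwise have $\bar\pi(k)=(u')^k$. Lemma 2 gives $\Lambda=u$.

*Upper bound for $x>4/5$.* Let $s_0=\sqrt{(1-x)/(1+x)}<1/3$. For positive $s\in[s_0,1/3]$, choose $c=(1-s)/(2s)\ge1$. Let $\ell_s$ be the affine function with
$$\ell_s(1-x)=\psi_c(-1)=\frac s{2-s},\qquad \ell_s(1+x)=\psi_c(1)=\frac1{s(2-s)}.$$
It is increasing, and $s\ge s_0$ is equivalent to $\ell_s(0)\ge0$. By convexity, $\psi_c(X)\le\ell_s(Y)$ whenever $X>-1$. Theorem 1 with $\eta=0$ yields
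$$\Lambda(u,x)\le\ell_s(u). \tag{8}$$
The extreme lines are $\ell_{1/3}(y)=1-4(1-y)/(5x)$ and, if $x<1$, $\ell_{s_0}(y)=y/\gamma$.

*Lower bound for $x>4/5$.* Let $\mu_s$ give probability $\beta_s=s^2/(1-s+s^2)$ to the demand $1+x$ and the remaining probability to $1-x$. Its mean is $u(s)=1-x+2x\beta_s$. The backlog stays in $\{0,x\}$, and the transitions counted by $\bar\pi$ form the irreducible matrix
$$A_s=\begin{pmatrix}0&\beta_s\\1-\beta_s&\beta_s\end{pmatrix}.$$
Thus $\bar\pi(k)^{1/k}$ converges to its largest eigenvalue, which is
$$\tfrac12\Big(\beta_s+\sqrt{4\beta_s-3\beta_s^2}\Big)=\frac s{1-s+s^2}=\ell_s(u(s)).$$
As $s$ increases from $s_0$ to $1/3$, the mean $u(s)$ increases continuously from $u_1$ to $u_2$. This matches (8) in the middle range.

The first range is empty if $x=1$. If $x<1$, draw from $\mu_{s_0}$ with probability $\zeta=u/u_1$ and use the demand $0$ otherwise. The matrix becomes $\zeta A_{s_0}$, with largest eigenvalue $u/\gamma$.

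In the last range, draw from $\mu_{1/3}$ with probability $\zeta=(1-u)/(1-u_2)$ and use the demand $1$ otherwise. The matrix becomes $\zeta A_{1/3}+(1-\zeta)I$, with largest eigenvalue $\ell_{1/3}(u)$.

The right side of (7) is continuous in $u$, so Lemma 2 and (8) prove (7). They also show that $\Lambda=\min_s\ell_s$ is concave in $u$. It is nonnegative, tends to $1$ as $u\to1$, and equals $3/7>u_2$ at $u_2$. Hence it exceeds $u$ on all of $(0,1)$. ∎

For $x\le4/5$, the proof shows that $u^k$ is sharp for each individual $k$. For $x>4/5$, formula (7) is sharp as a base for all $k$ simultaneously.

### C. Dependent Jobs and Large Tardiness Bounds

We now assume only that the conditional expectation of $Y_j$, given the demands and deadline outcomes of all earlier jobs, is at most $uq$. Let $\Lambda^*(u,x)\ge\Lambda(u,x)$ be the supremum in Definition 4 over all such sequences. The proofs of Lemmas 1 and 2 work on each sample path. Hence $\phi(k)\le\Lambda^*(u,x)^k$, and Lemma 2 holds for $\Lambda^*$.

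**Theorem 3 (Dependent Jobs).** *Let $0<u<1$.*

*(a) If $0<x<1$, then $\Lambda^*(u,x)\le u/\sqrt{1-x^2}$, with equality for $x\le1-u$.*

*(b) If $n=x+1$ is a positive integer, then $\Lambda^*(u,x)$ is the unique positive solution $\lambda$ of*
$$\sum_{j=1}^np_j\lambda^{-j}=1,\qquad p_j=\frac uj\prod_{i=1}^{j-1}\Big(1-\frac ui\Big). \tag{9}$$
*This solution satisfies $\lambda\le u^{1/n}$.*

The numbers $p_j$ are the probabilities of the Sibuya distribution [17].

*Proof.* Scale so that $q=1$.

(a) Let $Y_j'=\min\{Y_j,1+x\}$. On the event in (3), all $Y_j'$ lie in $[1-x,1+x]$ and $\sum_j(Y'_j-1)\ge0$. On this interval the logarithm lies above its chord, which is increasing and has the value $\frac12\ln(1-x^2)$ at $1$. Thus the event implies $\prod_jY_j\ge(1-x^2)^{k/2}$. Since $\mathbb E\prod_jY_j\le u^k$, Markov's inequality gives the bound.

For equality, take independent jobs. Odd jobs have demand $1+x$ with probability $u/(1+x)$, even jobs have demand $1-x$ with probability $u/(1-x)$, and all other demands are $0$. Then $\bar\pi(2)=u^2/(1-x^2)$, and Lemma 2 applies.

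(b) *Lower bound.* Use the state $z=x-B$. In the integer state $j-1$, let the next demand be $j$ with probability $u/j$ and $0$ otherwise. The state moves to $0$ or to $j$, respectively, and a move to $n$ ends the series.

The transition matrix on $\{0,\dots,n-1\}$ is irreducible. Let $\lambda$ be its largest eigenvalue, with a positive right eigenvector normalized by $h_0=1$. Put $h_n=0$. Then
$$\lambda h_{j-1}=h_j+u\,\frac{1-h_j}{j}\qquad(1\le j\le n). \tag{10}$$
Repeated substitution gives (9), and $\lambda<1$ because $\sum_{j\le n}p_j<1$. The solution of (9) is continuous in $u$, so Lemma 2 gives $\Lambda^*\ge\lambda$.

*Shape of the eigenvector.* Let $g_j=1-h_j$ and $\delta_j=g_j-g_{j-1}$. Equation (10) reads $(1-u/j)g_j=1-\lambda+\lambda g_{j-1}$, so $g_j>0$ for $j\ge1$. Subtracting consecutive equations gives
$$\Big(1-\frac u{j+1}\Big)\delta_{j+1}=\lambda\delta_j-\frac u{j+1}\cdot\frac{g_j}j\qquad(1\le j<n). \tag{11}$$
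If some $\delta_j\le0$, then all later differences are negative. This gives $1=g_n\le g_{j-1}<1$, a contradiction. So all differences are positive. If $\delta_1\ge\dots\ge\delta_j$, then $g_j/j\ge\delta_j$, and (11) gives $\delta_{j+1}\le\delta_j$. Hence the piecewise linear interpolation $h$ of $h_0,\dots,h_n$ is decreasing and convex.

*Upper bound.* Consider any admissible demands and any real state $z\in[0,x]$, and put $t=z+1$. After a miss with demand $Y$, the state is $(t-Y)^+$. By convexity,
$$h((t-Y)^+)\le h(t)+Y\,\frac{1-h(t)}t.$$
The conditional expectation of the right side is at most $J(t)=h(t)+u(1-h(t))/t$.

The function $1-h$ is concave and vanishes at zero, so each of its affine pieces has a nonnegative constant term. Therefore $J$ is convex between consecutive integers. By (10), it agrees at the integers with the piecewise linear function $\lambda h(t-1)$. Hence $J(t)\le\lambda h(z)$.

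The initial state is $x$. By induction, the integral of $h(x-B_k)$ over the event in (3) is at most $\lambda^kh(x)$. Since $h(x-B_k)\ge h(x)>0$, we conclude that $\pi(k)\le\lambda^k$.

*Explicit estimate.* Let $W_j=\prod_{i=1}^j(1-u/i)$. Then $p_j=W_{j-1}-W_j$, $jp_j=uW_{j-1}$, and $jW_j-(j-1)W_{j-1}=(1-u)W_{j-1}$. Summation gives $\sum_{j\le n}p_j=1-W_n$ and $\sum_{j\le n}jp_j=unW_n/(1-u)$. By convexity, $u^{-j/n}\le1+\frac jn(\frac1u-1)$. Thus $\sum_{j\le n}p_ju^{-j/n}\le1$, which implies $\lambda\le u^{1/n}$. ∎

Part (a) shows that Theorem 2 needs identical distributions. Independent jobs that alternate between two distributions already violate the bound $u^k$ for arbitrarily small $x>0$. For large $x$, however, dependence changes the exponent by at most a constant factor.

**Corollary 2.** *For $0<u<1$ and real $x\ge1$,*
$$u^{5/\lfloor(1+x)/2\rfloor}\le\Lambda(u,x)\le\Lambda^*(u,x)\le u^{1/(1+\lceil x\rceil)}.$$

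*Proof.* The upper bound follows from Theorem 3(b) and monotonicity. For the lower bound, let $q=1$, $n=1+\lfloor x\rfloor$, and $l=\lfloor n/2\rfloor\ge n/3$.

For $u\le1/2$, use the demand $n$ with probability $u/n$ and $0$ otherwise. A block of $l$ jobs contains a demand $n$ with probability at least $1-e^{-u/3}\ge u/4\ge u^3$. Suppose that the first job has demand $n$ and every subsequent block contains one. Then at most $2l-2\le n-1$ zeros occur in succession, and the series continues. Hence $\bar\pi(k)\ge Cu^{3k/l}$ for all $k\ge0$, with a constant $C>0$.

For $u>1/2$, draw from the distribution just constructed for load $1/2$ with probability $\zeta=2(1-u)$, and use the demand $1$ otherwise. A demand $1$ continues the series without changing the backlog. By the binomial theorem, $\bar\pi(k)\ge C(1-\zeta+\zeta8^{-1/l})^k$. This base is at least $8^{-\zeta/l}\ge u^{5/l}$, since $2\ln8<5$ and $1-u\le-\ln u$. Lemma 2 completes both cases. ∎

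### D. Optimization of Reservation Systems

A constraint $\phi(k_0)\le\theta$ is met if $\phi(k)\le\tau^k$ for all $k$, where $\tau=\theta^{1/k_0}$. Theorem 2 turns this into a condition on the service.

**Theorem 4 (Design Rule).** *Let the jobs be i.i.d. with $\mathbb EY\le\bar Y$, let $0<\tau<1$, and let $q\ge r$. Then $\phi(k)\le\tau^k$ for all $k$ if*
$$q\ge\max\Big\{\frac{\bar Y}{\tau},\ \bar Y+\frac54(1-\tau)\,r\Big\}. \tag{12}$$
*Suppose that the system is aligned, and that $\tau\ge3/7$ or $r\le\frac45q$. Then (12) is also necessary for this guarantee to hold for all such tasks and list orders.*

*Proof.* Put $u=\bar Y/q$. For $r>0$, the two conditions in (12) are $u\le\tau$ and $1-4(1-u)/(5x)\le\tau$. Sufficiency follows from Theorem 2 if $x\le4/5$, and from (8) with $s=1/3$ otherwise.

If the first condition fails, then $\Lambda(u',x)\ge u'>\tau$ for some $u'<\min\{u,1\}$. If only the second fails, then $1-4(1-u)/(5x)>\tau\ge u$, which forces $x>4/5$. In that case $\tau\ge3/7$ by assumption, so $u>u_2$, and (7) gives $\Lambda(u,x)>\tau$. In both cases Lemma 1 provides a task that violates the guarantee. ∎

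For each $m$, the probability calculation in Algorithm 1 of [1] can thus be replaced by the sufficient test
$$sbf(D)\ge m\cdot\max\Big\{r,\ \frac{\bar Y}\tau,\ \bar Y+\frac54(1-\tau)r\Big\},\qquad r=(D+\rho-T)^+.$$
The smallest budget that passes it is found by binary search, as in [1]. The test needs upper bounds on the expected volume and length, and no other information about the DAG instances.

## VI. Conclusion and Future Work

We determined what the expected volume and length of a probabilistic DAG task imply about consecutive deadline misses. For i.i.d. jobs in an aligned system, a tardiness bound of up to four fifths of the period gives the same worst-case guarantee as immediate abortion, and every larger bound gives a weaker one. We calculated the exact rate up to a tardiness of one period and, for dependent jobs with bounded conditional expectations, at every multiple of the period.

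For i.i.d. jobs and $x>1$, the exponent is determined only up to a constant factor, and its exact value remains open. We also do not know the largest tardiness bound for which the guarantee of Corollary 1 holds.

## References

[1] N. Ueter, M. Günzel, and J.-J. Chen. Response-time analysis and optimization for probabilistic conditional parallel DAG tasks. arXiv:2101.11053, 2021.

[2] M. Maggio, A. Hamann, E. Mayer-John, and D. Ziegenbein. Control-system stability under consecutive deadline misses constraints. *ECRTS*, 2020.

[3] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17, 1969.

[4] N. Ueter, G. von der Brüggen, J.-J. Chen, J. Li, and K. Agrawal. Reservation-based federated scheduling for parallel real-time tasks. *RTSS*, 2018.

[5] J. Li, K. Agrawal, C. Gill, and C. Lu. Federated scheduling for stochastic parallel real-time tasks. *RTCSA*, 2014.

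[6] Exploiting the uncertainty of the longest paths: Response time analysis for probabilistic DAG tasks. arXiv:2504.03754, 2025.

[7] L. Palopoli, D. Fontanelli, L. Abeni, and B. Villalba Frías. An analytical solution for probabilistic guarantees of reservation based soft real-time systems. *IEEE Trans. Parallel Distrib. Syst.* 27, 2016.

[8] J.-J. Chen, M. Günzel, P. Bella, G. von der Brüggen, and K.-H. Chen. Dawn of the dead(line misses): Impact of job dismiss on the deadline miss rate. arXiv:2401.15503, 2024.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] G. von der Brüggen, N. Piatkowski, K.-H. Chen, J.-J. Chen, and K. Morik. Efficiently approximating the probability of deadline misses in real-time systems. *ECRTS*, 2018.

[11] F. Marković, P. Roux, S. Bozhko, A. V. Papadopoulos, and B. B. Brandenburg. CTA: A correlation-tolerant analysis of the deadline-failure probability of dependent tasks. *RTSS*, 2023.

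[12] P. A. P. Moran. A probability theory of dams and storage systems. *Austral. J. Appl. Sci.* 5, 1954.

[13] P. Dube, F. Guillemin, and R. R. Mazumdar. Scale functions of Lévy processes and busy periods of finite-capacity M/GI/1 queues. *J. Appl. Probab.* 41, 2004.

[14] I. Meilijson. On the adjustment coefficient, drawdowns and Lundberg-type bounds for random walk. *Ann. Appl. Probab.* 19, 2009.

[15] J. N. Darroch and E. Seneta. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *J. Appl. Probab.* 2, 1965.

[16] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[17] M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.* 31, 1979.
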